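# The CRP-Tree test: Finite-sample validity and exact asymptotic size

Claude

*Autonomous unpublished manuscript*

## Abstract

The CRP-Tree test of Zhang, Preising, Schumer and Palacios detects association between a binary trait and a phylogeny. Their main theorem states that its two p-values, $p_S$ and $p_T$, become valid as the Monte Carlo sample sizes grow. For $p_S$, validity follows from exchangeability. The quantity $p_T$ is an average of dependent p-values, and general theory bounds its type I error only by twice the level. We remove the factor of two at finite sample sizes. For every $u_*<1/2$ there is a constant $C$ such that, on every tree with $N$ tips of which $B$ carry the trait, $p_T$ is valid at all levels between $C/\binom NB$ and $u_*$. This holds for any number of planar samples, once $C$ relabelings are used. Neither end of the range can be dropped, so the original statement about $p_T$ needs this correction. We also find the exact asymptotic size. Its largest value at level $u<1/2$ is $\Phi(\sqrt{5/2}\,\Phi^{-1}(u))$.

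**Keywords:** Phylogenetic signal, permutation test, averaged p-values, exchangeable pairs.

## 1 Introduction

A binary trait carries **phylogenetic signal** when close relatives agree more often than chance predicts. Zhang et al. (2023) test for such signal by counting the attachments between tips of the same type. The count depends on an unobserved left-right arrangement of the tree, called a planar version. They therefore draw $M$ planar versions at random and compare them with $K$ random relabelings. Averaging the counts gives a p-value $p_S$, and averaging the $M$ individual p-values gives $p_T$. Their Theorem 10 states that both are asymptotically valid, with the tree fixed and the Monte Carlo sizes tending to infinity. Here a p-value $p$ is **valid at level $u$** if $\mathbb P(p\le u)\le u$ under the null hypothesis.

A small example shows the difficulty. On the caterpillar with four tips, two of each type, $p_T$ converges to either $2/3$ or $5/6$ (Section 6), so it is not valid at level $0.9$. The gap is in the last step of the original proof, which treats an average of permutation p-values as a permutation p-value. The question is then at which levels $p_T$ can be trusted.

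One line of earlier work gives guarantees that ignore the tree. Monte Carlo permutation p-values are valid at every sample size (Hemerik and Goeman, 2018), and this covers $p_S$. An average of valid p-values has type I error at most $2u$ (Rüschendorf, 1982; Meng, 1994; Vovk and Wang, 2020), a fact that Ramdas et al. (2022) apply to permutation tests. Exchangeability of the averaged p-values does not reduce the factor (Choi and Kim, 2023). To our knowledge, $2u$ is the best bound previously available for $p_T$.

A second line concerns latent variables and limit laws. In the terminology of Thompson and Geyer (2007), $p_T$ estimates the mean of a fuzzy p-value. Robins et al. (2000) show that posterior predictive p-values in parametric models can be asymptotically conservative. Guo and Shah (2023) calibrate averages of randomized tests by subsampling independent observations. For one planar version, the count is an edge-count statistic in the sense of Friedman and Rafsky (1979). Normal limits for such statistics on a given graph are studied by Zhu and Chen (2021) and Athreya et al. (2026). These results do not give the joint law over planar versions, and a weak limit says nothing about levels that are exponentially small in the number of tips.

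In this article we prove that, for each $u_*<1/2$, there is a constant $C_*$ such that
$$
\mathbb P(p_T\le u)\le u\qquad\text{for all }\ C_*\Big/\binom NB\le u\le u_* .
$$
The inequality has no error term. It holds for every tree with $N$ tips, every number $B$ of tips with the trait, every $M$, and every $K\ge C_*$ (Theorem 14). Below a universal level, no condition on $K$ is needed. Validity fails at every level in $(1/2,1)$, and on suitable trees it fails at levels just below $1/\binom NB$. We also express the limit law of $p_T$ through one tree index that can be computed in linear time. The worst asymptotic size at nominal level $0.05$ is about $0.0047$, and an explicit transformation removes this conservativeness.

Section 2 sets up the notation. Section 3 studies the randomness due to the labels, and Section 4 the randomness due to planarity. Section 5 combines them to prove the main theorem. Section 6 gives the counterexamples, and Section 7 discusses what remains open.

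## 2 Preliminaries

Fix a rooted binary tree $T$ with $N$ tips, of which $B$ are blue and the rest red. As in Zhang et al. (2023), each color occurs at least twice. By symmetry we assume $2\le B\le N/2$. The root has depth $0$, and $\mathcal I$ is the set of internal nodes other than the root. We write $\Phi$ for the standard normal distribution function and $C$ for absolute constants that may change from line to line.

1. A **labeling** $x$ is a choice of the blue tips. Under the null hypothesis it is uniform over the $\binom NB$ choices. All probabilities refer to this null, with $T$ and $B$ fixed.

2. A uniform **planar version** is generated by independent fair coins, one at each internal node, which select the right child. Each node inherits its representative tip and its color from the selected child. We write $\sigma_v\in\{-1,1\}$ for the color of $v$. We set $Z_v=1$ if the children of $v$ differ in color, and $Z_v=0$ otherwise or if $v$ is a tip.

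3. The **attachment forest** $G$ has the tips as vertices. Each $v\in\mathcal I$ contributes one edge, which joins the representatives of its children. The two components of $G$ are the two clades at the root. The number of edges with ends of different colors is
$$D=\sum_{v\in\mathcal I}Z_v=N-2-S,$$
where $S$ is the number of same-type attachments defined in Section 4.2 of Zhang et al. (2023).

4. The **path** of a non-root node $v$ consists of $v_0=v$ and its successive non-root ancestors $v_1,\dots,v_n$, where $n=\operatorname{depth}(v)-1$. Let $y_j$ be the sibling of $v_{j-1}$. Let $r_v$ be the largest $j\le n$ such that each of $v_1,\dots,v_{j-1}$ selects its child on the path, with $r_v=0$ if $n=0$. Then $\mathbb P(r_v\ge j)=2^{1-j}$ for $1\le j\le n$. Reversing the color of $v$ changes exactly the terms $Z_{v_1},\dots,Z_{v_{r_v}}$ of $D$. If $v$ is a tip, $r_v$ is its degree in $G$.

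We use the notation
$$
m(x)=\mathbb E[D\mid x],\quad V(x)=\operatorname{Var}(D\mid x),\quad g_d(x)=\mathbb P(D\le d\mid x),\quad F(d)=\mathbb P(D\le d),\quad \bar m=\mathbb ED .
$$

Let $D_1,\dots,D_M$ be computed from the observed labeling with independent coins. Let $D'_1,\dots,D'_K$ be computed from independent labelings and coins. Let $\hat m_0$ be the average of the $D_i$, and let $\hat m_1,\dots,\hat m_K$ be independent copies of $\hat m_0$. The p-values of Zhang et al. are
$$
p_S=\frac{1+\#\{j\ge1:\hat m_j\le\hat m_0\}}{K+1},\qquad
p_T=\frac1M\sum_{i=1}^M\hat F(D_i),\quad\text{where}\quad \hat F(d)=\frac{1+\#\{j:D'_j\le d\}}{K+1}.
$$
Our first lemma is the standard rank argument.

**Lemma 1.** *Let $U$ be an independent uniform variable on $[0,1]$, and put $\tilde p=(1-U)\hat F(D_1-1)+U\hat F(D_1)$. For all $K$ and $M$, each of $p_S$, $\tilde p$ and $\hat F(D_1)$ is valid at every level.*

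*Proof.* The claim for $p_S$ follows from exchangeability of $\hat m_0,\dots,\hat m_K$. Next,
$$
\hat F(D_1)\ge\tilde p\ge\frac{\#\{j:D'_j<D_1\}+U\,(1+\#\{j:D'_j=D_1\})}{K+1}.
$$
The right side is uniform on $[0,1]$ because $D_1,D'_1,\dots,D'_K$ are exchangeable. ∎

For distinct tips, let $w_{ij}$ be the probability that $\{i,j\}$ is an edge of $G$, and set $w_{ii}=0$. Then $w_{ij}=2^{2-\operatorname{dist}(i,j)}$ if the path from $i$ to $j$ avoids the root, and $w_{ij}=0$ otherwise. Apart from a factor of two and the root term, these are the proximities that Pavoine et al. (2008) identified in Abouheif's test. We have
$$
m(x)=\sum_{i\text{ blue},\,j\text{ red}}w_{ij},\qquad w_i:=\sum_jw_{ij}=2-4\cdot2^{-\operatorname{depth}(i)},\qquad \sum_i(2-w_i)=4. \tag{1}
$$
In particular, $m(x)\le2B$.

Set $h_v=1$ at the tips, and $h_v=(h_l+h_r)/4$ at a node with children $l,r$. Our tree index is
$$
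H=\sum_{i<j}w_{ij}^2=\sum_{v\in\mathcal I}h_lh_r .
$$

**Proposition 2.** *Every tree satisfies $(N-2)/3\le H\le 4N/7$. As $N\to\infty$, the minimum of $H/N$ tends to $1/3$ and the maximum tends to $4/7$.*

*Proof.* Let the clade of $v$ have $n$ tips, and let $H_v$ be the sum of $h_lh_r$ over its internal nodes. We claim that
$$
\frac n3+1-\frac43h_v\le H_v\le\frac47\,(n-h_v^2).
$$
Both bounds are equalities at a tip. In the induction step $H_v=H_l+H_r+h_lh_r$, the slack added is $(1-h_l)(1-h_r)\ge0$ for the lower bound and $\frac{15}{28}(h_l-h_r)^2\ge0$ for the upper bound. Applying the claim to the two children of the root gives the bounds on $H$.

The lower slack vanishes on caterpillars, and the upper slack vanishes on complete binary trees. For general $N$, take a tree containing $\lfloor N/2^k\rfloor$ disjoint complete clades with $2^k$ tips each, and let $k\to\infty$ slowly. ∎

## 3 The null distribution of the mean count

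Let $a=2B(N-B)/(N(N-1))$ be the probability that two given tips differ in color. Note that $B/N\le a\le 2B/N$.

**Proposition 3.** *We have $\bar m=a(N-2)$. Uniformly in $T$ and $B$, as $N\to\infty$,*
$$
\operatorname{Var}m(x)=a^2H+O(1),\qquad \operatorname{Var}D=a(1-a)N+o(aN)+O(1).
$$

*Proof.* This is a second moment calculation, given in Appendix Section 8.1. ∎

A **swap** exchanges the colors of a blue tip $i$ and a red tip $j$. If no swap changes a function $f$ by more than $\lambda$, then
$$
\operatorname{Var}f(x)\le B\lambda^2. \tag{2}
$$
Indeed, revealing the blue tips in random order gives a martingale with $B$ increments, each bounded by $\lambda$.

Let $\Delta_{ij}$ be the change in $m$ caused by a swap. Sums over $i,j$ in this section run over blue $i$ and red $j$. We use the method of exchangeable pairs of Stein (1986), which Chatterjee (2007) applied to tail bounds.

**Lemma 4.** *We have $|\Delta_{ij}|\le4$ and $\sum_{i,j}\max(-\Delta_{ij},0)\le Nm$. There is a function $\eta(x)$ with $|\eta|\le2$ such that, for every function $\varphi$,*
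$$
\mathbb E\big[(\bar m-m+\eta)\varphi(m)\big]=-\frac1{4(N-1)}\,\mathbb E\sum_{i,j}\Delta_{ij}\big(\varphi(m+\Delta_{ij})-\varphi(m)\big). \tag{3}
$$

*Proof.* Let $\theta_i$ be the total weight from $i$ to tips of the other color. The $\theta_i$ sum to $m$ over either color class. A swap affects only pairs that contain $i$ or $j$, so $|\Delta_{ij}|\le w_i+w_j\le4$ and $-\Delta_{ij}\le\theta_i+\theta_j$. This gives the first two claims. More precisely,
$$
\Delta_{ij}=w_i+w_j-2\theta_i-2\theta_j+2w_{ij}, \tag{4}
$$
and hence
$$
\sum_{i,j}\Delta_{ij}=(N-B)\sum_{i\text{ blue}}w_i+B\sum_{j\text{ red}}w_j-2(N-1)m .
$$
By (1), the sum of the first two terms stays in a fixed interval of length $4(N-B)$. A uniform random swap is reversible, so the left side has mean zero. It therefore equals $2(N-1)(\bar m-m+\eta)$ with $|\eta|\le2$. Multiply by $\varphi(m)$, take expectations, and pair each swap with its reverse to obtain (3). ∎

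**Lemma 5.** *If $t\ge0$, $k>0$ and $t+k+2\le\bar m$, then*
$$
\mathbb P(m\le t)\le\frac{4(t+k+4)}{k(\bar m-t-2)}\;\mathbb P(m\le t+k+4).
$$

*Proof.* In (3), let $\varphi$ equal $1$ up to $t$, equal $0$ from $t+k$ on, and be linear in between. The left side is at least $(\bar m-t-2)\mathbb P(m\le t)$. By reversibility, the right side is twice the contribution of the swaps with $\Delta_{ij}<0$. Such a swap changes $\varphi$ by at most $4/k$, and only when $m\le t+k+4$. By Lemma 4, the right side is at most
$$
\frac1{2(N-1)}\cdot\frac4k\cdot N(t+k+4)\,\mathbb P(m\le t+k+4).\qquad∎
$$

**Lemma 6.** *If $N\to\infty$ and $\operatorname{Var}(m)/N\to\gamma^2>0$, then $(m-\bar m)/\sqrt N$ converges in law to $\mathcal N(0,\gamma^2)$.*

*Proof.* Put $Y=(m-\bar m)/\sqrt N$ and $A=\sum_{i,j}\Delta_{ij}^2/(4N(N-1))$. A swap replaces $O(N)$ bounded terms of this sum. It changes the $\theta_i$ of the other tips by at most $4$ in total. By (4), it changes $A$ by $O(1/N)$, so $\operatorname{Var}A\to0$ by (2).

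If $\psi$ has bounded first and second derivatives, Taylor expansion in (3) gives
$$
\mathbb E[Y\psi(Y)]=\mathbb E[A\psi'(Y)]+O(N^{-1/2}).
$$
The choice $\psi(y)=y$ shows that $\mathbb EA\to\gamma^2$. Now take $\psi(y)=e^{\mathrm{i}ty}$. Since $\mathbb EY^2$ is bounded, the characteristic function $\chi$ of any subsequential limit satisfies $\chi'(t)=-\gamma^2t\chi(t)$. This identifies the limit. ∎

## 4 The effect of planarity

In this section the labeling $x$ is fixed and arbitrary, and only the coins are random. The first lemma applies when $m(x)$ is large, and the second applies to bounded counts.

**Lemma 7.**

*(a) We have $(m-2)/24\le V\le m$.*

*(b) Changing the color of one tip changes $V$ by at most $C(1+m)^{1/4}$.*

*(c) Along any sequence of labeled trees with $m\to\infty$, the variable $(D-m)/\sqrt V$ converges in law to $\mathcal N(0,1)$.*

*Proof.* Put $z_v=\mathbb EZ_v$, and write $\|\cdot\|$ for the $L^2$ norm. Fix an order of the two children of every node. Reveal the coins recursively: first the clade of the first child, then the clade of the second child, then the coin of the node itself. Let $\tilde\sigma_y=\sigma_y$ if $y$ is a first child, and $\tilde\sigma_y=\mathbb E\sigma_y$ otherwise. Using the path of $v\in\mathcal I$, define
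$$
\Lambda_v=\sum_{j=1}^n2^{1-j}\tilde\sigma_{y_j},\qquad\text{so that}\quad|\Lambda_v|\le2 .
$$

The coin at $v$ enters $D$ only through the term $-\frac12\sigma_v\sum_{j\le r_v}\sigma_{y_j}$. When this coin is revealed, the coins above $v$ are still hidden, and each clade $y_j$ is either fully revealed or untouched. The martingale increment of $D$ is therefore $\pm\frac12Z_v\Lambda_v$, with a fair sign and a magnitude known beforehand. The sum of the conditional variances is
$$
Q=\frac14\sum_{v\in\mathcal I}Z_v\Lambda_v^2 .
$$
Since $Z_v$ and $\Lambda_v$ depend on disjoint sets of coins,
$$
V=\mathbb EQ=\sum_{v\in\mathcal I}e_v,\qquad e_v=\tfrac14z_v\|\Lambda_v\|^2 .
$$
Set $e_v=0$ at tips.

(a) The upper bound follows from $e_v\le z_v$. For the lower bound, order the children $f,l$ of each node so that $z_f\le z_l$. Let $v\in\mathcal I$, and suppose that its second child $l$ is internal. Then $\Lambda_l=\sigma_f+\Lambda_v/2$, so
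$$
1\le\big(\|\Lambda_l\|+\tfrac12\|\Lambda_v\|\big)^2\le\tfrac32\big(\|\Lambda_l\|^2+\tfrac12\|\Lambda_v\|^2\big).
$$
Given $Z_l=1$, the color of $l$ is fair and independent of $\sigma_f$. Thus $z_v\ge z_l/2$, and
$$
e_l+e_v\ge \frac{z_l}6\ge\frac{z_f+z_l}{12}.
$$
This is trivially true if $l$ is a tip. Sum over $v\in\mathcal I$. On the left, each term occurs at most twice. On the right, every node of $\mathcal I$ occurs except the children of the root. Hence $2V\ge(m-2)/12$.

(b) and (c). Reverse the color of a node $v$, either by recoloring a tip or by flipping the coin at a node with $Z_v=1$. Let $Q'$ be the new value of $Q$, computed with the same order of children. Only two kinds of terms change.

- The term of $v_j$ changes by at most $1$, and only if $j\le r_v$.
- For $v'$ in the clade of $y_j$, the sum $\Lambda_{v'}$ contains $\tilde\sigma_{v_{j-1}}$ with weight $2^{-\operatorname{dist}(v',y_j)}$. If this entry is a color, it changes by $2\cdot\mathbf 1\{r_v\ge j\}$. If it is an expectation, it changes by at most $2\cdot2^{1-j}$.

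Consequently,
$$
|Q-Q'|\le\sum_{j=1}^n\big(\mathbf 1\{r_v\ge j\}+2^{1-j}\big)(1+2\Gamma_j),\qquad \Gamma_j=\sum_{v'\text{ in the clade of }y_j}2^{-\operatorname{dist}(v',y_j)}Z_{v'} .
$$
At most $2^k$ nodes lie $k$ levels below $y_j$, so
$$
\Gamma_j\le\sum_{k\ge0}\min(1,2^{-k}D)\le\sum_{k\ge0}(2^{-k}D)^{1/4}\le7D^{1/4}.
$$
In particular, $\|\Gamma_j\|\le7m^{1/4}$. The variables $Z_v$, $r_v$ and $\Gamma_j$ depend on disjoint sets of coins. For a recolored tip, Minkowski's inequality now gives $\|Q-Q'\|\le C(1+m)^{1/4}$, which proves (b).

A coin flip has no effect when $Z_v=0$. So if $Q^v$ is the value after flipping the coin at $v$, then $\|Q-Q^v\|^2\le Cz_v(1+m)^{1/2}$. The inequality $\operatorname{Var}Q\le\frac14\sum_v\|Q-Q^v\|^2$ of Efron and Stein (1981) yields $\operatorname{Var}Q\le Cm(1+m)^{1/2}$. By (a), $Q/V\to1$ in probability as $m\to\infty$.

A martingale is asymptotically standard normal if its increments are bounded by constants tending to zero and its conditional variances sum to $1+o_P(1)$ (Hall and Heyde, 1980, Chapter 3). The increments of $(D-m)/\sqrt V$ are bounded by $V^{-1/2}$, so (c) follows. ∎

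Call a node **mixed** if its clade contains tips of both colors.

**Lemma 8.** *Let $d_0\ge0$ be an integer. If some mixed node has depth at least $10d_0+6$, then $\mathbb P(D\in\{d-1,d\}\mid x)\le25/32$ for every $d\le d_0$.*

*Proof.* Let $v_0$ be a deepest mixed node, so that $Z_{v_0}=1$ always. Its path has $n\ge5(2d_0+1)$. Condition on all coins off this path, which fixes $\sigma_{y_1},\dots,\sigma_{y_n}$.

If $\sigma_{y_j}\ne\sigma_{y_{j+1}}$, then $Z_{v_j}+Z_{v_{j+1}}\ge1$. More than $2d_0$ such changes would force $D>d_0$. Otherwise there is a constant run
$$\sigma_{y_{i+1}}=\dots=\sigma_{y_{i+5}}=t,\qquad\text{with } i=0 \text{ or } \sigma_{y_i}=-t.$$
Condition also on the coins at $v_j$ for $j<i$ and for $j>i+5$. The children of $v_i$ now have fixed colors, and at least one has color $-t$. Put $k=i$ if the other has color $t$, and $k=i+1$ otherwise. In both cases the children of $v_k$ differ in color.

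Let $Y$ be the length of the initial run of color $-t$ in $v_k,\dots,v_{k+4}$. Then $\mathbb P(Y=y)=2^{-y-1}$ for $0\le y\le4$, and $\mathbb P(Y=5)=1/32$. If $Y\le4$, then $v_{i+5}$ has color $t$, and exactly $Y$ of the terms $Z_{v_{k+1}},\dots,Z_{v_{i+5}}$ equal $1$. On this event $D$ equals $Y$ plus a constant. Two consecutive values of $D$ thus have conditional probability at most $\frac12+\frac14+\frac1{32}$. ∎

## 5 Validity of the CRP-Tree test

### 5.1 Limit laws of the p-values

With $q=B/N$, define
$$
\rho^2(T,B)=\frac{2q(1-q)}{1-2q(1-q)}\cdot\frac HN\le\frac47 . \tag{5}
$$
Let $\zeta_0,\zeta_1,\dots$ be independent standard normal variables. For $0\le\rho<1$, put
$$
\Pi_{\rho,M}=\frac1M\sum_{i=1}^M\Phi\Big(\rho\zeta_0+\sqrt{1-\rho^2}\,\zeta_i\Big),\qquad \Pi_{\rho,\infty}=\Phi\Big(\frac{\rho\,\zeta_0}{\sqrt{2-\rho^2}}\Big).
$$

**Theorem 9.** *Take any sequence of trees with $N,K\to\infty$. Let $M$ be fixed or tend to infinity, and write $M_\infty$ for its limit.*

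*(a) If $B\to\infty$ and $\rho(T,B)\to\rho$, then $p_T$ converges in law to $\Pi_{\rho,M_\infty}$.*

*(b) If in addition $\rho>0$ and $M\to\infty$, then $p_S$ is asymptotically uniform and*
$$
p_S-\Phi\big(\kappa\,\Phi^{-1}(p_T)\big)\to0\ \text{ in probability},\qquad\text{where }\ \kappa=\sqrt{2/\rho^2-1}\ge\sqrt{5/2}.
$$

*(c) If $B$ is fixed, then $p_T$ converges in law to a variable that is stochastically at least $\Pi_{0,M_\infty}$.*

*Proof.* Empirical distribution functions converge uniformly at a rate that does not depend on the underlying law. Hence $\sup_d|\hat F(d)-F(d)|\to0$ in probability, and we may replace $\hat F$ by $F$.

(a) Put $s^2=\operatorname{Var}D$ and $W=(m(x)-\bar m)/s$. By Proposition 3, both $s^2$ and $\bar m$ have order $B$, and $\operatorname{Var}W\to\rho^2$. Thus $m(x)\to\infty$ in probability. Also $W$ converges in law to $\rho\zeta_0$. This follows from Chebyshev's inequality if $\rho=0$, and from Lemma 6, applied along subsequences, if $\rho>0$.

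By Lemma 7(b) and (2), $\operatorname{Var}V(x)\le CB^{3/2}$. Since $\mathbb EV(x)=s^2-\operatorname{Var}m(x)$, we get $V(x)/s^2\to1-\rho^2$ in probability. Lemma 7(c) now gives
$$
\sup_t\left|\mathbb P\Big(\frac{D-\bar m}s\le t\,\Big|\,x\Big)-\Phi\Big(\frac{t-W}{\sqrt{1-\rho^2}}\Big)\right|\to0\quad\text{in probability}.
$$
Taking expectations shows that $F(\bar m+st)\to\Phi(t)$, uniformly in $t$. The $D_i$ are independent given $x$, so the claim follows for fixed $M$. If $M\to\infty$, then
$$
p_T=\mathbb E[F(D)\mid x]+o_P(1)=\Phi\big(W/\sqrt{2-\rho^2}\big)+o_P(1). \tag{6}
$$

(b) We have $\mathbb E(\hat m_0-m(x))^2\le s^2/M$, so $(\hat m_0-\bar m)/s=W+o_P(1)$. The $\hat m_j$ are independent copies of $\hat m_0$, and therefore $p_S=\Phi(W/\rho)+o_P(1)$. Compare this with (6).

(c) Fix $h$. The number of nodes within distance $2h$ of a given node is bounded in terms of $h$. So, with probability tending to one, all blue tips have depth greater than $h+1$ and pairwise distances greater than $2h$. Their first $h$ ancestors are then all distinct. Except on an event of conditional probability at most $B2^{-h}$, every blue tip has $r_i\le h$ and $D=\sum_{i\text{ blue}}r_i$.

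Letting $h\to\infty$, we see that the law of $D$ given $x$ converges in total variation, in probability, to the law of a sum of $B$ independent geometric variables. This limit does not depend on $x$. The $F(D_i)$ are therefore asymptotically independent, and each is stochastically at least uniform. This proves the claim for fixed $M$. If $M\to\infty$, then $p_T$ converges to a constant that is at least $1/2=\Pi_{0,\infty}$. ∎

We next use the Gaussian isoperimetric inequality (Sudakov and Tsirelson, 1974; Borell, 1975). It states that if a set has standard Gaussian measure $\Phi(z)$, then its closed $t$-neighborhood has measure at least $\Phi(z+t)$.

**Lemma 10.** *If $0\le\rho<1$, $2\le M\le\infty$ and $0<u<1/2$, then $\mathbb P(\Pi_{\rho,M}\le u)<u$.*

*Proof.* The case $M=\infty$ follows from $\rho<\sqrt{2-\rho^2}$. For finite $M$, write $\Pi=M^{-1}\sum_i\Phi(\langle \nu_i,\zeta\rangle)$, where the $\nu_i$ are distinct unit vectors in $\mathbb R^{M+1}$. Put $\Psi=\Phi^{-1}(\Pi)$. The function $\Phi'\circ\Phi^{-1}$ is concave, so
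$$
|\nabla\Pi|<\frac1M\sum_i\Phi'(\langle\nu_i,\zeta\rangle)\le\Phi'(\Psi).
$$
Thus $|\nabla\Psi|<1$ everywhere.

Let $z=\Phi^{-1}(u)<0$. The closed $|z|$-neighborhood of $\{\Psi\le z\}$ lies in the open set $\{\Psi<0\}$. The latter has measure at most $1/2$ because $\Psi$ is odd. It is neither empty nor the whole space, so it is not closed, and the difference of the two sets is open and nonempty. The neighborhood therefore has measure less than $1/2$. Isoperimetry gives $\mathbb P(\Psi\le z)<u$. ∎

### 5.2 Testing at small levels

Theorem 9 gives no useful bound when the level tends to zero. For this range we show that an unusually small count is unlikely to recur when the coins are redrawn. Note that $\mathbb E g_d(x)^2=\mathbb P(D_1\le d,\,D_2\le d)$.

**Lemma 11.** *For every $\delta>0$ there are an integer $d_0\ge0$ and a number $f_0>0$ such that, for all $T$ and $B$,*
$$
\mathbb E g_d(x)^2\le\delta F(d)\qquad\text{whenever }d>d_0\text{ and }F(d)\le f_0 .
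$$

*Proof.* It suffices to show that $\mathbb Eg_d^2=o(F(d))$ along any sequence $(T,B,d)$ with $d\to\infty$ and $0<F(d)\to0$.

Fix $t>0$. If $m(x)\le d/2$, then $g_d(x)\ge1/2$ by Markov's inequality. If $d/2<m(x)\le d+t\sqrt d$, then Lemma 7 gives $V(x)\ge d/49$ for large $d$, and hence $g_d(x)\ge\Phi(-7t)-o(1)$ uniformly in $x$. Since $F(d)=\mathbb Eg_d$, we obtain
$$
\mathbb P(m\le d+t\sqrt d)=O(F(d))\qquad\text{for every fixed }t. \tag{7}
$$

It follows that $(\bar m-d)/\sqrt d\to\infty$. Otherwise, along a subsequence, we would have $\bar m\le d+O(\sqrt d)$ and, by Propositions 2 and 3, $\operatorname{Var}m=O(\bar m+1)=O(d)$. Chebyshev's inequality would then make the left side of (7) at least $1/2$ for some fixed $t$.

Apply Lemma 5 at the point $d+t\sqrt d$ with $k=\sqrt d$. The factor in that lemma tends to zero. Using (7) with $t+2$ in place of $t$, we get
$$
\mathbb P(m\le d+t\sqrt d)=o(F(d)).
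$$
On the remaining labelings, Chebyshev's inequality and Lemma 7(a) give $g_d\le m/(m-d)^2\le2/t^2$ once $d\ge t^2$. Hence $\mathbb Eg_d^2\le(2/t^2+o(1))F(d)$. Let $t\to\infty$. ∎

For bounded $d$ we use a counting argument.

**Lemma 12.** *We always have $F(B)\ge2^{-B}$. Moreover, given $d_0$ and $\delta>0$, there is $N_0$ such that*
$$
\mathbb P\big(g_{d-2}(x)\ge\delta\big)\le\delta F(d)\qquad\text{whenever }N\ge N_0\text{ and }d\le\min(d_0,B-1).
$$

*Proof.* There are at most $B$ maximal blue clades, and their parents are distinct. With probability at least $2^{-B}$, none of them is selected by its parent. All mixed nodes are then red, so $D\le B$.

For the second claim, fix $x$ with $g_{d-2}(x)\ge\delta$. A red tip has degree one in $G$ if its parent lies in $\mathcal I$ and does not select it. The number of such tips is a sum of independent indicators, one for each parent, with mean at least $(N/2-1)/2$. So for large $N$, with conditional probability at least $\delta/2$, there are at least $N/5$ of them and $D\le d-2$. On this event, at least $N/6$ red tips $j$ have a single neighbor, and that neighbor is red.

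On the same event, $G$ has an edge between blue tips. Otherwise, since $G$ has at most one isolated vertex, we would have $D\ge B-1\ge d$. As $G$ is a forest, some blue tip $i$ has exactly one blue neighbor.

Swap $i$ with any of the tips $j$, keeping the coins. This raises $D$ by at most $2$, and afterwards both $i$ and $j$ lie on edges with ends of different colors. A labeling and coin configuration with $D\le d$ can therefore be reached in at most $d^2$ ways. All configurations are equally likely, so
$$
\frac N6\cdot\frac\delta2\cdot\mathbb P(g_{d-2}\ge\delta)\le d^2F(d).
$$
The claim follows for large $N$. ∎

**Proposition 13.** *There are absolute constants $u_0>0$ and $C_1$ such that, for all $T$, $B$, $K\ge1$, $M\ge2$ and $0<u\le u_0$,*
$$
\mathbb P(p_T\le u)\le0.95\,u+C_1\Big/\binom NB .
$$

*Proof.* We first choose the constants. If $g\le0.8$, then
$$
\mathbb P\big(\operatorname{Bin}(M,g)\ge0.9M\big)\le\frac g{0.9}\,\mathbb P\big(\operatorname{Bin}(M-1,0.8)\ge0.9M-1\big).
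$$
The last probability decays exponentially in $M$. We can therefore fix an integer $L\ge10$ such that
$$
\mathbb P\big(\operatorname{Bin}(M,g)\ge0.9M\big)\le\frac g{100L}\qquad\text{for all }M>L,\ g\le0.8 . \tag{8}
$$
Put $\delta=1/(100L^2)$. Take $d_0$ and $f_0$ from Lemma 11, decreasing $f_0$ so that $f_0<2^{-d_0}$. Take $N_0$ from Lemma 12, and require $u_0\le f_0/(2L)$. By choosing $C_1\ge2^{N_0}$, we may assume $N\ge N_0$. We may also assume $u\ge1/(K+1)$, since $p_T\ge1/(K+1)$.

Let $d\ge-1$ be the largest integer with $\hat F(d)\le Lu$. It depends only on $D'_1,\dots,D'_K$. By Lemma 1,
$$
\mathbb EF(d)=\mathbb P\big(\hat F(D_1)\le Lu\big)\le Lu. \tag{9}
$$
Let $d_1$ be the least integer with $F(d_1)>f_0$. The event $F(d)>f_0$ requires that at most $f_0K/2$ of the $D'_j$ are at most $d_1$. By the Chernoff bound, its probability is at most $e^{-f_0K/8}$. Since $K\ge1/u-1$, this is at most $u/100$ if $u_0$ is small enough.

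From now on, condition on the $D'_j$ and suppose that $F(d)\le f_0$. Let $J=\#\{i:D_i\le d\}$. Given $x$, it has law $\operatorname{Bin}(M,g_d(x))$, and
$$
p_T\le u\quad\Longrightarrow\quad J>M(1-1/L). \tag{10}
$$

*Case 1: $d>d_0$.* The right side of (10) implies $J\ge(M+1)/2$, and hence $J(J-1)\ge M(M-1)/4$. By Markov's inequality and Lemma 11, rejection has probability at most $4\mathbb Eg_d^2\le4\delta F(d)$.

*Case 2: $d\le d_0$.* Here $d<B$, since otherwise $F(d)\ge2^{-B}\ge2^{-d_0}>f_0$. Put $h=10d_0+6$. At most $2^{2^h}$ labelings have no mixed node of depth $h$ or more, and we absorb them into $C_1$. By Lemma 12, the labelings with $g_{d-2}\ge\delta$ have probability at most $\delta F(d)$. By Lemma 8, every remaining labeling satisfies
$$
g_{d-2}(x)<\delta,\qquad g_d(x)\le\tfrac{25}{32}+\delta\le0.8 .
$$
Fix such a labeling. If $M>L$, then (8) and (10) bound its rejection probability by $g_d(x)/(100L)$.

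If $M\le L$, then rejection forces $J=M$. The probability that $J=M$ and some $D_i\le d-2$ is at most $Mg_{d-2}g_d\le g_d/(100L)$. It remains to consider the event that all $D_i$ lie in $\{d-1,d\}$. Rejection then requires $\hat F(d-1)\le u$. In that case, let $\beta$ be the largest number in $[0,1]$ with
$$(1-\beta)\hat F(d-1)+\beta\hat F(d)\le u.$$
Write $\pi(1-b)$ and $\pi b$ for the probabilities of $D=d-1$ and $D=d$ given $x$, so that $\pi\le0.8$. By the elementary Lemma 16 in Appendix Section 8.2, the probability of rejecting with all $D_i\in\{d-1,d\}$ is
$$
\pi^M\,\mathbb P\big(\operatorname{Bin}(M,b)\le\beta M\big)\le0.9\,\pi(1-b+b\beta)\le0.9\,\mathbb P(\tilde p\le u\mid x,\hat F).
$$
The last step holds because $\tilde p\le u$ when $D_1=d-1$, and also when $D_1=d$ and $U\le\beta$.

Now average over $x$ and the $D'_j$, using (9) and Lemma 1. This gives
$$
\mathbb P(p_T\le u)\le\frac u{100}+\Big(5\delta+\frac1{100L}\Big)Lu+0.9\,u+\frac{C_1}{\binom NB}\le0.95\,u+\frac{C_1}{\binom NB}.\qquad∎
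$$

### 5.3 Testing at all levels below one half

**Theorem 14.**

*(a) There are absolute constants $u_0>0$ and $C_0$ such that, for all $T$, $B$, $K$ and $M$,*
$$
\mathbb P(p_T\le u)\le u\qquad\text{for all }\ C_0\Big/\binom NB\le u\le u_0 .
$$

*(b) For every $u_*<1/2$ there is $C_*$ such that, for all $T$, $B$, $M$ and all $K\ge C_*$,*
$$
\mathbb P(p_T\le u)\le u\qquad\text{for all }\ C_*\Big/\binom NB\le u\le u_* .
$$
*If also $K+1\le\binom NB/C_*$, the inequality holds for all $0\le u\le u_*$.*

*(c) For every $0<u<1/2$, as $N,K,M\to\infty$ at arbitrary rates,*
$$
\max_{T,B}\ \mathbb P(p_T\le u)\longrightarrow\Phi\Big(\sqrt{5/2}\;\Phi^{-1}(u)\Big).
$$

*Proof.* If $M=1$, then $p_T$ is valid at every level by Lemma 1. Assume $M\ge2$.

(a) Apply Proposition 13 and take $C_0=20C_1$.

(b) We claim that there is $n$ such that $p_T$ is valid throughout $[u_0,u_*]$ whenever $N,K\ge n$. If not, there is a sequence with $N,K\to\infty$, and levels $u_k\to u\in[u_0,u_*]$, such that $\mathbb P(p_T\le u_k)>u_k$. Pass to a subsequence on which $\rho(T,B)$ converges and each of $M$ and $B$ is constant or tends to infinity. By Theorem 9 and the portmanteau theorem,
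$$
u\le\limsup_k\mathbb P(p_T\le u_k)\le\mathbb P(\Pi_{\rho,M_\infty}\le u)
$$
for some $\rho^2\le4/7$. This contradicts Lemma 10 and proves the claim.

Take $C_*=\max(C_0,2^n)$. If $N<n$, the range of levels is empty. Otherwise it is covered by (a) and the claim. The last assertion follows from $p_T\ge1/(K+1)$.

(c) Consider the same kind of subsequence. If $B$ is fixed or $\rho=0$, Theorem 9 shows that the rejection probability tends to zero. Otherwise it tends to $\Phi(\kappa\Phi^{-1}(u))$, where $\kappa\ge\sqrt{5/2}$. Equality holds when $B=\lfloor N/2\rfloor$ and $H/N\to4/7$, and such trees exist by Proposition 2. ∎

## 6 Cases where validity fails

For a fixed tree, $p_T\to\mathbb E[F(D)\mid x]$ in probability as $K,M\to\infty$. Consider the four-tip caterpillar with $B=2$. Two labelings give $D=1$. The other four give $D=1$ or $D=2$ with equal probability. Thus $F(1)=2/3$ and $F(2)=1$, and the possible limits of $p_T$ are $2/3$ and $5/6$.

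The next result shows that failure persists on large trees, at both ends of the range in Theorem 14(b).

**Proposition 15.**

*(a) Let $1/2<u<1$. Along every sequence of trees with $B,K,M\to\infty$,*
$$\liminf\mathbb P(p_T\le u)\ge\Phi\big(\sqrt{5/2}\,\Phi^{-1}(u)\big)>u.$$
*If also $B/N\to0$, the rejection probability tends to $1$.*

*(b) There are arbitrarily large trees and values of $B$ such that, with $\varepsilon=1/\binom NB$,*
$$
\liminf_{K,M\to\infty}\mathbb P(p_T\le u)\ge\varepsilon>u\qquad\text{for all }\ \tfrac34\varepsilon<u<\varepsilon .
$$

*Proof.* Part (a) follows from Theorem 9(a) and (5), applied along subsequences.

For (b), take $T=(((A_1,A_2),A_3),A_4)$, where the four clades have $\lfloor n\sqrt2\rfloor$, $\lfloor n\sqrt3\rfloor$, $\lfloor n\sqrt5\rfloor$ and $\lfloor n\sqrt7\rfloor$ tips. Inside each $A_k$, every node splits its tips as evenly as possible. Let $x^*$ color exactly the tips of $A_1$ blue. Given $x^*$, the count $D$ is $1$ or $2$ with equal probability.

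We claim that, for large $n$, no other labeling with the same $B$ can give $D\le2$. Suppose that such a labeling exists for infinitely many $n$, and fix coins with $D\le2$. The node color then changes along at most two branches of $T$ that do not meet the root. A clade $j$ levels down in $A_k$ has size within $1$ of $2^{-j}|A_k|$. So the blue fraction of each $A_k$ lies within $O(1/n)$ of the set
$$
\{e_0+e_12^{-i}+e_22^{-j}:\ e_0,e_1,e_2\in\{0,\pm1\},\ i,j\ge0\},
$$
which is a compact set of rational numbers. Along a subsequence, the four fractions converge to rationals $f_1,\dots,f_4$ with
$$f_1\sqrt2+f_2\sqrt3+f_3\sqrt5+f_4\sqrt7=\sqrt2.$$
Linear independence over the rationals forces $(f_1,f_2,f_3,f_4)=(1,0,0,0)$.

The labeling differs from $x^*$, so $A_1$ has a red tip and another $A_k$ has a blue tip. Both clades are mixed for large $n$. Each therefore contains exactly one of the two permitted changes. One change affects at most a fraction $\frac12+o(1)$ of its clade, so the top node of $A_1$ is blue and the top node of $A_2$ is red. This forces a third change directly below their common parent, a contradiction.

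It follows that $F(1)=\varepsilon/2$ and $F(2)=\varepsilon$. On the labeling $x^*$, which has probability $\varepsilon$, we get $p_T\to3\varepsilon/4$. ∎

## 7 Discussion and Extensions

Theorem 14 replaces the asymptotic claim about $p_T$ by an inequality at finite $N$, $K$ and $M$ that is uniform over tree shapes and trait frequencies. By Proposition 15, the upper limit $1/2$ cannot be raised, and the lower limit is best possible up to its constant.

Theorem 9 also measures the cost of averaging p-values. Take equally frequent types and nominal level $0.05$. As $N,K,M\to\infty$, the size of the test based on $p_T$ tends to about $0.0047$ on complete binary trees, where $\kappa^2=5/2$. It tends to about $0.0001$ on caterpillars, where $\kappa^2=5$. When $B/N$ stays away from zero, the transformed value $\Phi(\kappa\Phi^{-1}(p_T))$, with $\kappa$ computed from (5), is asymptotically uniform and agrees with $p_S$.

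In particular, $p_T$ is the more conservative of the two on large trees. Zhang et al. (2023) report the opposite order in their Table 1. We have not rerun that simulation.

### 7.1 Possible extensions

The constants $u_0$, $C_0$ and $C_*$ come in part from subsequence arguments, and we do not give numerical values for them. For a particular small data set, the guarantees with explicit constants remain Lemma 1 for $p_S$ and the bound $2u$ for $p_T$. Quantitative versions of Lemmas 6 and 7 would be the first step toward explicit values.

We also do not know whether the condition $K\ge C_*$ in Theorem 14(b) can be dropped, or whether $u_*=1/2$ is allowed.

## References

Athreya, S., Bhattacharya, B. B., Dahiya, Y., Das, K., Ghoshal, S., Maniyar, S. and Roy, E. S. (2026). Third and fourth moment phenomena for monochromatic edges and applications to graph-based two-sample tests. arXiv:2610.29215.

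Borell, C. (1975). The Brunn–Minkowski inequality in Gauss space. *Inventiones Mathematicae* 30, 207–216.

Chatterjee, S. (2007). Stein's method for concentration inequalities. *Probability Theory and Related Fields* 138, 305–321.

Choi, W. and Kim, I. (2023). Averaging p-values under exchangeability. *Statistics & Probability Letters* 194.

Efron, B. and Stein, C. (1981). The jackknife estimate of variance. *Annals of Statistics* 9, 586–596.

Friedman, J. H. and Rafsky, L. C. (1979). Multivariate generalizations of the Wald–Wolfowitz and Smirnov two-sample tests. *Annals of Statistics* 7, 697–717.

Guo, F. R. and Shah, R. D. (2023). Rank-transformed subsampling: inference for multiple data splitting and exchangeable p-values. arXiv:2301.02739.

Hall, P. and Heyde, C. C. (1980). *Martingale Limit Theory and Its Application*. Academic Press.

Hemerik, J. and Goeman, J. (2018). Exact testing with random permutations. *TEST* 27, 811–825.

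Meng, X.-L. (1994). Posterior predictive p-values. *Annals of Statistics* 22, 1142–1160.

Pavoine, S., Ollier, S., Pontier, D. and Chessel, D. (2008). Testing for phylogenetic signal in phenotypic traits: new matrices of phylogenetic proximities. *Theoretical Population Biology* 73, 79–91.

Ramdas, A., Barber, R. F., Candès, E. J. and Tibshirani, R. J. (2022). Permutation tests using arbitrary permutation distributions. arXiv:2204.13581.

Robins, J. M., van der Vaart, A. and Ventura, V. (2000). Asymptotic distribution of P values in composite null models. *Journal of the American Statistical Association* 95, 1143–1156.

Rüschendorf, L. (1982). Random variables with maximum sums. *Advances in Applied Probability* 14, 623–632.

Stein, C. (1986). *Approximate Computation of Expectations*. Institute of Mathematical Statistics.

Sudakov, V. N. and Tsirelson, B. S. (1974). Extremal properties of half-spaces for spherically invariant measures. *Zapiski Nauchnykh Seminarov LOMI* 41, 14–24.

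Thompson, E. A. and Geyer, C. J. (2007). Fuzzy p-values in latent variable problems. *Biometrika* 94, 49–60.

Vovk, V. and Wang, R. (2020). Combining p-values via averaging. *Biometrika* 107, 791–808.

Zhang, J., Preising, G. A., Schumer, M. and Palacios, J. A. (2023). CRP-Tree: A phylogenetic association test for binary traits. arXiv:2302.09402, version of February 2023.

Zhu, Y. and Chen, H. (2021). Limiting distributions of graph-based test statistics on sparse and dense graphs. arXiv:2108.07446.

## 8 Appendix

### 8.1 Variances of the counts

We prove Proposition 3 by the usual edge-count calculation, as in Friedman and Rafsky (1979). Let $c_{ij}$ be symmetric weights with zero diagonal, total $\sum_{i<j}c_{ij}=N-2$, and row sums $c_i$. Put $X=\sum_{i<j}c_{ij}\mathbf 1\{x_i\ne x_j\}$, so that $\mathbb EX=a(N-2)$.

Two pairs with one common tip both have different colors with probability $a/2$. For two disjoint pairs, the probability is
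$$
a'=\frac{4B(B-1)(N-B)(N-B-1)}{N(N-1)(N-2)(N-3)}=\Big(a^2-\frac{2a}N\Big)\frac{N(N-1)}{(N-2)(N-3)}=a^2+\frac{4a^2-2a}N+O(N^{-2}).
$$
Expanding the square gives
$$
\operatorname{Var}X=a'\sum_{i<j}c_{ij}^2+\Big(\frac a2-a'\Big)\sum_ic_i^2+(a'-a^2)(N-2)^2 . \tag{11}
$$
When both sums are $O(N)$, this equals
$$
a^2\sum_{i<j}c_{ij}^2+\Big(\frac a2-a^2\Big)\Big(\sum_ic_i^2-4N\Big)+O(1). \tag{12}
$$
For $c_{ij}=w_{ij}$, equation (1) gives $\sum_iw_i^2=4N+O(1)$. Hence $\operatorname{Var}m=a^2H+O(1)$.

For $D$, let $c$ be the adjacency matrix of $G$. Since $\mathbb E[D\mid G]$ is constant, $\operatorname{Var}D$ is the expectation of (11). The first sum is $N-2$. The degree $r_i$ is a geometric variable with second moment $6$, truncated at $\operatorname{depth}(i)-1$. At most $2^h$ tips have depth at most $h$, so $\sum_i\mathbb Er_i^2=6N+o(N)$ uniformly in $T$. Substituting in (12) gives
$$
\operatorname{Var}D=a^2N+\Big(\frac a2-a^2\Big)\big(2N+o(N)\big)+O(1)=a(1-a)N+o(aN)+O(1).
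$$

### 8.2 A binomial inequality

**Lemma 16.** *For $M\ge2$ and $b,\beta\in[0,1]$,*
$$
(0.8)^{M-1}\,\mathbb P\big(\operatorname{Bin}(M,b)\le\beta M\big)\le0.9\,(1-b+b\beta).
$$

*Proof.* Call the probability $P$, and put $y=1-\beta$, so that $1-b+b\beta=1-by$. We first show that $P\le\frac43(1-by)$.

If $y\le1-b$, this holds because $1-by\ge3/4$. If $y>1-b$, Markov's inequality gives $P\le(1-b)/y$. The concave function $y(1-by)$ is at least $\frac34(1-b)$ at both ends of $[1-b,1]$, and hence throughout that interval. The bound follows. It proves the lemma for $M\ge3$, because $0.64\cdot\frac43<0.9$.

For $M=2$ it suffices to show that $P\le\frac98(1-b+b\beta)$. If $\beta<1/2$, then $P=(1-b)^2\le1-b$. If $1/2\le\beta<1$, then $P=1-b^2\le\frac98(1-b/2)$, because $b^2-\frac9{16}b+\frac18$ has negative discriminant. The case $\beta=1$ is immediate. ∎
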